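# Jacobian-Free Nuclear Norm Regularization Needs Two Noise Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nuclear norm of a network's Jacobian is too expensive to penalize directly, so Scarvelis and Solomon replace it with two noisy evaluations of an encoder and a decoder. We determine when minimizing such a surrogate solves the intended problem. The answer depends on the input noise level $\sigma$ and the latent noise level $\tau$, with a threshold at $\tau\asymp\sqrt\sigma$. Far below the threshold, which includes the published choice $\tau=\sigma$, expressive networks make the penalty vanish. Above it, the penalty is a pointwise upper bound on the Jacobian nuclear norm of the smoothed network, with constant one, in every dimension. Training then converges to the nuclear norm solution with no restriction on the architecture. From $N$ samples on a manifold of dimension $k\ge2$, it attains the minimax squared error $N^{-1/k}$ up to logarithms, whereas one noise scale gives $N^{-2/(3k)}$. Trained on noisy data alone, it converges to the Bayes denoiser.

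## 1 Introduction

A model of data near a low-dimensional manifold should respond to few input directions at each point. The Jacobian nuclear norm $\|Jf[x]\|_*$ is a convex way to ask for this, but evaluating it takes a Jacobian and an SVD.

Scarvelis and Solomon (2024) avoid both. They write $f=g\circ h$, replace the nuclear norm by $\frac12(\|Jg\|_F^2+\|Jh\|_F^2)$, and estimate each term from the response to Gaussian noise of a common size $\sigma$. For a fixed smooth network, the estimate is accurate as $\sigma\to0$.

Does training with this estimate solve the nuclear norm problem? A Taylor expansion cannot say, because the network is chosen after $\sigma$. In fact, a network can evade the penalty. Its encoder sends regions of input space to separated codewords, and its decoder corrects the injected noise. The codewords need only be a little more than $\sigma$ apart, so both terms are nearly zero.

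We show that a second noise level $\tau$ for the latent space repairs the method at no extra cost. A jump across a latent gap of width $\tau$ costs the encoder about $\tau^2/\sigma$ per unit area. Once this ratio passes a constant, no measurable network can evade the penalty.

| | One scale, $\tau=\sigma$ | Two scales, $\tau^2=2\sigma$ |
|---|---|---|
| Limiting penalty | none | Jacobian nuclear norm |
| Tuned squared error, up to logarithms | $N^{-2/(3k)}$ | $N^{-1/k}$ (minimax) |
| Denoiser learned from noisy data | clipped identity | Bayes denoiser |

**With two noise scales, two extra function evaluations suffice to solve the nuclear norm problem from samples, for networks of any size.**

## 2 Related work

**Nuclear norm regularization.** Rennie and Srebro (2005) use the factorization of the matrix nuclear norm into squared Frobenius norms. The nonlinear version and its Jacobian-free estimate are due to Scarvelis and Solomon (2024). Walker et al. (2026) consider the factorized penalty for classifiers. These works do not analyze minimizers of the Jacobian-free objective.

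We need the nonlinear factorization for one direction of our main theorem. Its published proof mollifies an encoder with jumps at scale $\epsilon$, which makes the integral of the squared Jacobian grow like $1/\epsilon$. We therefore derive what we need from Nash's embedding theorem.

**Noise injection in deep learning.** Webb (1994), Bishop (1995) and Alain and Bengio (2014) relate input noise to Jacobian penalties. Camuto et al. (2020) treat hidden-layer noise, and Orvieto et al. (2023) obtain nuclear norms from weight noise in linear networks. These analyses rest on small-noise expansions, whereas our bound is uniform over all networks. It uses the change-of-measure argument of Chapman and Robbins (1951). As in randomized smoothing (Cohen et al., 2019), it concerns a Gaussian average of the network.

**Nonlocal energies and total variation regression.** Nonconvex difference energies can have variational limits that differ from their pointwise limits (Brezis and Nguyen, 2018). A square-root threshold for jumps also appears in finite-difference approximations of the Mumford–Shah energy (Gobbino, 1998). García Trillos and Slepčev (2016) prove continuum limits for total variation on point clouds.

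The rate $N^{-1/k}$ is known for explicit scalar total variation estimators (Sadhanala et al., 2016; Madrid Padilla et al., 2020; Hu et al., 2022). We obtain it for an unrestricted vector-valued network whose objective involves no graph and no derivatives.

## 3 Method

We first define the two problems and state when they agree. We then give the two estimates behind the result.

### 3.1 Preliminaries

Let $M$ be either a compact connected smooth $k$-dimensional submanifold of $\mathbb R^n$ without boundary, or $\mathbb R^n$ itself with $k=n$. Let $\mu$ be a probability measure with a continuous positive density on $M$. We observe $N$ independent copies $(x_i,y_i)$ of $(X,Y)$, where $X\sim\mu$, $Y\in\mathbb R^m$ and $\mathbb E|Y|^2<\infty$.

We write $P$ and $P_N$ for population and sample means, and $\|\cdot\|$ for the norm of $L^2(\mu)$. Predictions lie in the closed unit ball $\mathbb B\subset\mathbb R^m$, and $\Pi$ is the projection onto $\mathbb B$.

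**The nuclear norm problem.** Let $L(f)=\frac12\mathbb E|f(X)-Y|^2$ and $\mathrm{TV}(f)=\mathbb E\|J_Mf[X]\|_*$, where $J_M$ is the Jacobian along $M$. This is the smallest ambient penalty over extensions of $f$. The target problem is
$$V_\eta=\inf_{f\in C^\infty(M;\mathbb B)}\mathcal E(f),\qquad \mathcal E(f)=L(f)+\eta\,\mathrm{TV}(f).\tag{1}$$
Evaluating $\mathcal E$ at a midpoint gives $\|f-f'\|^2\le4(\mathcal E(f)+\mathcal E(f')-2V_\eta)$. All minimizing sequences therefore have one limit $f_\eta\in L^2(\mu)$, and
$$\|f-f_\eta\|^2\le4(\mathcal E(f)-V_\eta).\tag{2}$$
For $\eta=0$, the limit is $f_0=\Pi\,\mathbb E[Y\mid X=\cdot\,]$.

**The Jacobian-free problem.** A *network* is any pair of Borel maps $h:\mathbb R^n\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb B$, with any $d$. For independent standard Gaussian vectors $\xi,\zeta$, set
$$\mathcal R(x)=\frac{\mathbb E|h(x+\sigma\xi)-h(x)|^2}{2\sigma^2}+\frac{\mathbb E|g(h(x)+\tau\zeta)-g(h(x))|^2}{2\tau^2}.\tag{3}$$
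The regularizer of Scarvelis and Solomon is the case $\tau=\sigma$. With $\hat L(f)=\frac12P_N|f(X)-Y|^2$ and $\eta>0$, training solves
$$\hat V_N=\inf_{g,h}\hat{\mathcal E}(g,h),\qquad \hat{\mathcal E}(g,h)=\hat L(g\circ h)+\eta P_N\mathcal R.\tag{4}$$
A *solution* is any network, chosen measurably from the data, whose objective is within $\min(\eta,1)/N$ of $\hat V_N$.

The infimum is the same over ReLU networks. Indeed, fix the values $h(x_i)$ and $g(h(x_i))$. The objective is then continuous in the $L^2$ norms of two Gaussian mixtures. Continuous piecewise affine maps with these values are dense, and they are ReLU networks (Arora et al., 2018).

For prediction we keep the noise on. The *smoothed network* is
$$F=g_\tau\circ h_\sigma,\qquad h_\sigma(x)=\mathbb Eh(x+\sigma\xi),\quad g_\tau(z)=\mathbb Eg(z+\tau\zeta).$$
Some smoothing is necessary: when $k<n$, the objective does not depend on the values of $h$ at unseen points of $M$.

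### 3.2 Our key result

**Theorem 3.1.** *Fix $\eta>0$. Let $N\to\infty$ and $\sigma,\tau\to0$, with $N\sigma^k/\log N\to\infty$.*

*(a) If $\tau^2\ge\sqrt2\,\sigma$, then $\hat V_N\to V_\eta$, and every sequence of solutions satisfies $\|F-f_\eta\|\to0$, in probability. One noisy forward pass also suffices: for a fresh input $X$,*
$$\mathbb E_{X,\xi,\zeta}\,|g(h(X+\sigma\xi)+\tau\zeta)-f_\eta(X)|^2\to0\quad\text{in probability}.$$

*(b) If $\tau^2/\sigma\to0$, then $\hat V_N\le V_0+o_P(1)$. Moreover, unless $f_0$ is constant, there is $c>0$ such that $\tau^2\le c\sigma$ implies $\hat V_N\le V_\eta-c+o_P(1)$.*

For outputs in a ball of radius $B$, the same proof gives (a) under $\tau^2\ge\sqrt2B\sigma$.

Even exact Jacobians would not give (a). A smooth network can fit any labels in $\mathbb B$ with zero Jacobian at every training point.

**Proof sketch.** There are three steps.

1. Nash's theorem factors a smooth $f$ so that the Frobenius penalties nearly equal $\mathrm{TV}(f)$. This bounds $\hat V_N$ from above.
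2. Above the threshold, $\mathcal R(x_i)$ controls $\|JF\|_*$ near $x_i$. These neighborhoods cover most of $M$, so $F$ is nearly as good in (1) as $(g,h)$ is in (4).
3. Below the threshold, an error-correcting network approximates any Lipschitz target at negligible cost.

### 3.3 Bounding the nuclear norm without Jacobians

Steps 2 and 3 follow from two non-asymptotic statements. Put
$$\lambda=\max\{1,\sqrt2\,\sigma/\tau^2\}.$$

**Theorem 3.2.** *Let $(g,h)$ be any network and let $\mathcal R(x)<\infty$. Then $F$ is smooth. For every $x'\in\mathbb R^n$, with $t=|x'-x|/\sigma$,*
$$\|JF[x']\|_*\le\lambda\,e^{t+t^2}\,\mathcal R(x).$$
*In particular, $\|JF[x]\|_*\le\mathcal R(x)$ whenever $\tau^2\ge\sqrt2\,\sigma$.*

The constant one comes from a cancellation. The decoder is probed at $h(x)$, while the chain rule needs its Jacobian at $h_\sigma(x)$. The resulting error is at most $2|h_\sigma(x)-h(x)|^2/\tau^4$. The encoder penalty contains an unused term $|h_\sigma(x)-h(x)|^2/\sigma^2$, which pays for it.

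**Theorem 3.3.** *Suppose $\kappa=\tau^2/\sigma\le\frac12$. Let $f:\mathbb R^n\to\mathbb B$ be Lipschitz with compact support, let $\nu$ be any probability measure on $\mathbb R^n$, and let $\ell>0$. There is a network with*
$$\sup|g\circ h-f|\le\sqrt n\,\ell\operatorname{Lip}(f),\qquad\int\mathcal R\,d\nu\le\frac{Cn}{\ell}\,\kappa\log\frac1\kappa,$$
*where $C$ is universal.*

## 4 Validation

We test the method against the minimax benchmark. The comparison also shows that rescaling $\eta$ does not repair the one-scale method.

Let $M$ be compact and $k\ge2$. Let $\mathcal P$ consist of the laws with $X\sim\mu$ and $|Y|\le1$ whose regression function $f_0$ is smooth and has $\mathrm{TV}(f_0)\le1$. No other bound on derivatives is imposed, so arbitrarily sharp edges are allowed. Constants in this section depend only on $M\subset\mathbb R^n$ and $\mu$, and $N$ is sufficiently large.

**Theorem 4.1.** *Take $\sigma=N^{-1/k}\log N$, $\tau^2=2\sigma$ and $\eta=\sigma\log^2N$. In every output dimension, every solution of (4) satisfies*
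$$\sup_{\mathcal P}\mathbb E\|F-f_0\|^2\le CN^{-1/k}\log^5N.$$
*Every estimator has worst-case risk at least $cN^{-1/k}$ on $\mathcal P$.*

Let $\mathcal P_{\rm Lip}\subset\mathcal P$ consist of the scalar problems with 1-Lipschitz $f_0$. Call $\sigma$ *admissible* if
$$(K_0\log N/N)^{1/k}\le\sigma\le\sigma_0,$$
for a large constant $K_0$ and a small constant $\sigma_0$. The lower limit is the scale at which balls around the samples cover $M$.

**Theorem 4.2.** *Let $\tau=\sigma$. For every deterministic choice of admissible $\sigma$ and $\eta>0$, and every choice of solutions,*
$$\sup_{\mathcal P_{\rm Lip}}\mathbb E\|F-f_0\|^2\ge cN^{-2/(3k)}\log^{-2}N.$$
*For $\sigma=N^{-1/k}\log N$ and $\eta=\log^2N$, this supremum is at most $CN^{-2/(3k)}\log^3N$.*

With one scale, a small $\eta$ makes the network memorize noisy labels. Any larger $\eta$ biases it toward coarse staircases.

## 5 Applications

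**Unsupervised denoising.** Let $S$ have any law on the unit ball of $\mathbb R^n$, and let $X=S+s\xi$ with $s>0$ and independent Gaussian noise. We observe one noisy copy of each signal and train with $Y=X$ and $\eta=s^2$. Scarvelis and Solomon conjecture that this objective gives an effective denoiser.

At the population level, Stein's (1981) identity identifies its minimizer; see Tachella and Davies (2026) for training methods based on that identity. Theorem 3.1 determines what the Jacobian-free method learns from samples.

**Corollary 5.1.** *Let $\sigma,\tau\to0$ and $N\sigma^n/\log N\to\infty$. If $\tau^2\ge\sqrt2\,\sigma$, then $F\to\mathbb E[S\mid X=\cdot\,]$. If $\tau=\sigma$, then $F\to\Pi$, whatever the law of $S$. Both limits hold in $L^2(\mu)$, in probability.*

## 6 Conclusion

A penalty can be accurate on each fixed network and still disappear under optimization. For the Jacobian nuclear norm, the ratio $\tau^2/\sigma$ decides whether this happens. Keeping it above a constant gives a consistent and nearly minimax method at the original cost per step.

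Our results concern global near-minimizers over unrestricted architectures. They are compatible with the successful experiments of Scarvelis and Solomon, where the architecture and optimizer also constrain the network. We do not analyze gradient descent or determine the best constant in the threshold.

## A Proofs

Write the two terms of (3) as $\mathcal R=\frac12(a^2+b^2)$. With $z=h(x)$, the bias–variance decomposition gives
$$b^2=b_0^2+\tau^{-2}|g(z)-g_\tau(z)|^2,\qquad b_0^2=\tau^{-2}\mathbb E|g(z+\tau\zeta)-g_\tau(z)|^2.\tag{5}$$
Put $\mathcal R_0=\frac12(a^2+b_0^2)\le\mathcal R$.

### A.1 Proof of Theorem 3.2

**Lemma A.1.** *Let $u$ be a Borel map between Euclidean spaces. Suppose $A^2=s^{-2}\mathbb E|u(x+s\xi)-w|^2<\infty$ for some $s>0$, point $x$ and vector $w$. Then $u_s=\mathbb Eu(\cdot+s\xi)$ is smooth. With $t=|x'-x|/s$,*
$$\|Ju_s[x']\|_F^2\le e^{2t^2}A^2,\qquad\|Ju_s[x']\|_F^2+s^{-2}|u_s(x')-w|^2\le e^{t+t^2}A^2.$$

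*Proof.* Put $v=(x'-x)/s$, $\Lambda=e^{\langle v,\xi\rangle-t^2/2}$ and $U=(u(x+s\xi)-w)/s$. The map $v\mapsto\Lambda$ is smooth into $L^2$. Hence $u_s$ is smooth, and
$$s^{-1}(u_s(x')-w)=\mathbb E[U\Lambda],\qquad Ju_s[x']=\mathbb E[U\Lambda(\xi-v)^\top].$$
For any random vector $W$, Cauchy–Schwarz in each row gives $\|\mathbb E[UW^\top]\|_F^2\le\|\mathbb E[WW^\top]\|_{\rm op}A^2$. For $W=\Lambda\cdot(1,\xi-v)$, a Gaussian change of measure gives
$$\mathbb E[WW^\top]=e^{t^2}\begin{pmatrix}1&v^\top\\v&I+vv^\top\end{pmatrix}.$$
The block $I+vv^\top$ has norm $1+t^2\le e^{t^2}$, which proves the first bound. The full block matrix is the identity except on a plane, where it has determinant $1$ and trace $2+t^2\le2\cosh t$. Its norm is thus at most $e^t$, which proves the second. ∎

Let $z=h(x)$, $r=|h_\sigma(x')-z|$ and $H=\|Jh_\sigma[x']\|_F$. The lemma for $h$ gives
$$H^2+r^2/\sigma^2\le e^{t+t^2}a^2.\tag{6}$$
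Apply the lemma to $g$ twice. With $w=0$ and equal base and evaluation points, it gives $\|Jg_\tau\|_F\le1/\tau$ everywhere. With base point $z$ and $w=g_\tau(z)$, it gives
$$\|Jg_\tau[z']\|_F\le b_0\,e^{|z'-z|^2/\tau^2}.\tag{7}$$
Since $1\le e^{-q}+q$, these two bounds imply, for $|z'-z|\le r$,
$$\|Jg_\tau[z']\|_F^2\le b_0^2+2r^2/\tau^4\le b_0^2+\lambda^2r^2/\sigma^2=:G^2.$$
The chain rule, the inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ and (6) now yield
$$\|JF[x']\|_*\le GH\le\tfrac12(G^2/\lambda+\lambda H^2)\le\lambda e^{t+t^2}\mathcal R_0(x).\tag{8}$$
This proves the theorem. ∎

We record two consequences. Integrating $Jg_\tau$ from $z$ to $h_\sigma(x')$ gives
$$|F(x')-g_\tau(h(x))|\le Gr\le\tfrac\sigma2\big(G^2/\lambda+\lambda r^2/\sigma^2\big)\le2\lambda\sigma e^{t+t^2}\mathcal R_0(x).\tag{9}$$
If $\tau=\sigma$ and $|x'-x|\le\sigma$, then $r\le e\sigma a$. Integrating (7) instead gives
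$$|F(x')-g_\tau(h(x))|\le e\sigma ab_0e^{e^2a^2}\le e\sigma\,\mathcal R_0(x)\,e^{15\mathcal R_0(x)}.\tag{10}$$

### A.2 Proof of Theorem 3.3

Take a cubical grid of mesh $\ell$ with a uniformly random shift. On each half-open cube, let $\bar f$ equal the value of $f$ at the center. Since $\bar f$ has bounded support, it is determined by the signs of $x^{(j)}-t$ for finitely many grid hyperplanes $\{x^{(j)}=t\}$. We use $\operatorname{sgn}0=1$.

Give the encoder one coordinate for each such hyperplane:
$$h_{j,t}(x)=\tau\,\theta\Big(\frac{x^{(j)}-t}{\sigma}\Big),\qquad\theta(s)=\operatorname{sgn}(s)\big(K+\log(1+|s|)\big).$$
The decoder reads the signs and returns the corresponding value of $\bar f$, or zero for a pattern that does not occur. Thus $g\circ h=\bar f$, which gives the approximation bound.

Fix $x$ and $j$. For $\varphi\ge0$, the mean over shifts of $\sum_t\varphi((x^{(j)}-t)/\sigma)$ is at most $(\sigma/\ell)\int\varphi$. Separating the jump of $\theta$ from its continuous part gives
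$$\int\mathbb E|\theta(s+\xi_1)-\theta(s)|^2ds\le8K^2\mathbb E|\xi_1|+2\int(1+|s|)^{-2}ds\le8K^2+4.$$
So the mean of $a^2$ is at most $n\kappa(8K^2+4)/\ell$.

The decoder's output changes by at most $2$, and only if a sign flips. A coordinate equal to $\tau\theta(s)$ flips with probability at most
$$e^{-\theta(s)^2/2}\le e^{-K^2/2}e^{-\log^2(1+|s|)/2}.$$
The last factor is integrable, so the mean of $b^2$ is at most $Cne^{-K^2/2}/(\kappa\ell)$. Take $K^2=4\log(1/\kappa)$, integrate against $\nu$, and choose a shift no worse than the mean. ∎

### A.3 Proof of Theorem 3.1

Fix $\delta\in(0,1)$. Choose $\chi\in C_c^\infty(M;[0,1])$ with $|\nabla\chi|\le\delta$ and $\mathbb E[(1+|Y|)^2\mathbf 1_{\chi(X)\ne1}]\le\delta$. For compact $M$, take $\chi=1$. For smooth $u:M\to\mathbb B$ and Borel $U\supset\operatorname{supp}\chi$, the product rule gives
$$\mathcal E(\chi u)\le\mathbb E\Big[\mathbf 1_U(X)\big(\tfrac12|u(X)-Y|^2+\eta\|J_Mu[X]\|_*\big)\Big]+(1+\eta)\delta.\tag{11}$$
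In particular, compactly supported maps suffice in (1).

**The upper bound in (a).** First let $M$ be compact. For smooth $f:M\to\mathbb B$ and $\epsilon>0$, consider the Riemannian metric
$$Q=(J_Mf^\top J_Mf+\epsilon^2I)^{1/2}.$$
By Nash (1956), every compact smooth Riemannian manifold has a smooth isometric embedding into some $\mathbb R^d$. Let $h$ be such an embedding of $(M,Q)$, and put $g=f\circ h^{-1}$ on $h(M)$.

Extend each map to a tubular neighborhood by nearest-point projection. Then multiply by a smooth $[0,1]$-valued cutoff equal to one near the submanifold. On $M$ we have $g\circ h=f$ and
$$\|Jh\|_F^2=\operatorname{tr}Q\le\|J_Mf\|_*+k\epsilon,\qquad\|Jg[h]\|_F^2=\operatorname{tr}(J_Mf\,Q^{-1}J_Mf^\top)\le\|J_Mf\|_*.$$
Both maps have bounded first and second derivatives. Hence $\mathcal R$ converges uniformly to the average of these two squared norms. The law of large numbers gives $\hat V_N\le\mathcal E(f)+\eta k\epsilon+o_P(1)$.

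For $M=\mathbb R^n$, extend a compactly supported $f$ periodically. The change in $\mathcal E(f)$ tends to zero as the period grows. Apply the construction on the resulting flat torus and lift $h$ to $\mathbb R^n$. In both cases,
$$\hat V_N\le V_\eta+o_P(1).\tag{12}$$

**Passing from samples to the population.** Take a maximal $\delta\sigma/2$-separated subset of $\operatorname{supp}\chi$. Let $U$ be the set of points of $M$ within $\delta\sigma/2$ of this net, and divide $U$ into cells by nearest net point. Each cell $D$ has diameter at most $\delta\sigma$ and mass at least $c\sigma^k$, where $c$ does not depend on $N$. There are thus $o(N)$ cells.

By Chernoff's bound, with probability tending to one, every cell satisfies $\mu(D)\le(1+\delta)P_N\mathbf 1_D$. Suppose that $q_i\ge0$, and that $\varphi(x')\le q_i$ whenever $x'$ and $x_i$ share a cell. Averaging within cells then gives
$$\int_U\varphi\,d\mu\le\frac{1+\delta}N\sum_iq_i.\tag{13}$$
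By (5) and (9), points sharing a cell also satisfy
$$|F(x')-g(h(x_i))|\le\Delta_i:=2e^2\lambda\sigma\mathcal R(x_i)+\tau\sqrt{2\mathcal R(x_i)}.\tag{14}$$

**The lower bound in (a).** Let $(g,h)$ be a solution. Here $\lambda=1$, and $P_N\mathcal R=O_P(1)$ by (12). Hence $N^{-1}\sum_i\Delta_i=o_P(1)$. By (8) and (13),
$$\int_U\|J_MF\|_*\,d\mu\le(1+\delta)e^{2\delta}P_N\mathcal R.$$

On each cell, let $\bar F$ equal the value of $F$ at the net point. By (13) and (14), both $P[\mathbf 1_U|F-\bar F|]$ and $P_N[\mathbf 1_U|g\circ h-\bar F|]$ are $o_P(1)$. The maps are bounded, so the squared differences also have vanishing means. Moreover,
$$\big|(P_N-P)[\mathbf 1_U|\bar F-Y|^2]\big|\le\big|(P_N-P)[\mathbf 1_U|Y|^2]\big|+\sum_D\Big(|(P_N-P)\mathbf 1_D|+2|(P_N-P)[\mathbf 1_DY]|\Big).$$
The first term is $o_P(1)$ by uniform integrability. By Cauchy–Schwarz, the sum has expectation $O(\sqrt{\#\text{cells}/N})=o(1)$. Therefore
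$$\tfrac12P[\mathbf 1_U|F-Y|^2]\le\hat L(g\circ h)+o_P(1).$$
Inserting these bounds into (11) gives
$$V_\eta\le\mathcal E(\chi F)\le(1+\delta)e^{2\delta}\hat V_N+(1+\eta)\delta+o_P(1).$$
Since $\delta$ is arbitrary, this and (12) show that $\hat V_N\to V_\eta$. Together with (2) and $\|F-\chi F\|^2\le\delta$, they also show that $\|F-f_\eta\|\to0$.

**One noisy pass.** For $|x'-x_i|\le\sigma$, the change of measure in Lemma A.1 gives $\mathbb E|h(x'+\sigma\xi)-h(x_i)|\le2\sigma a(x_i)$. Gaussians with covariance $\tau^2I$ and means $z,z'$ are within $|z-z'|/(2\tau)$ in total variation. Hence
$$\mathbb E|g(h(x'+\sigma\xi)+\tau\zeta)-g(h(x_i))|\le\tau b(x_i)+2\sigma a(x_i)/\tau\le C\tau\sqrt{\mathcal R(x_i)}.$$
Now (13), (14) and boundedness give the last claim of (a).

**Part (b).** Choose a smooth compactly supported $f:\mathbb R^n\to\mathbb B$ with $L(f)\le V_0+\epsilon$. Apply Theorem 3.3 to the empirical measure, with a sufficiently small fixed $\ell$. This gives
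$$\hat V_N\le V_0+2\epsilon+C\eta n\ell^{-1}\kappa\log(1/\kappa)+o_P(1).$$
Both claims follow once we know that $V_\eta>V_0$ for nonconstant $f_0$. If $V_\eta=V_0$, a minimizing sequence for (1) converges to $f_0$ and has $\mathrm{TV}\to0$. The local Poincaré inequality and connectedness then make $f_0$ constant. ∎

### A.4 An oracle inequality

Assume the setting of Section 4, with $\sigma$ admissible and $\tau\le1$. Balls are Euclidean. We use the following standard properties of a compact manifold, for radii up to a fixed multiple of its diameter:

- Every ball satisfies $\mu(B(x,r))\le Cr^k$, and $\mu(B(x,r))\ge cr^k$ if $x\in M$.
- For $x\in M$ and smooth $u$ with mean $\bar u$ on $B(x,r)$, we have $\int_{B(x,r)}|u-\bar u|\,d\mu\le Cr\int_{B(x,Cr)}\|J_Mu\|_*\,d\mu$.

The second is the Poincaré inequality. Its proof by integration along paths does not depend on the dimension of the values of $u$.

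**Removing the decoder's values at the training codes.** Put $\eta'=\eta+\tau^2$ and
$$\hat{\mathcal E}_0=\hat L(g_\tau\circ h)+\eta'P_N\mathcal R_0.$$
For $v,y\in\mathbb B$,
$$\min_{w\in\mathbb B}\big(|w-y|^2+\eta\tau^{-2}|w-v|^2\big)=(\eta/\eta')|v-y|^2.$$
By (5), it follows that $\hat{\mathcal E}\ge(\eta/\eta')\hat{\mathcal E}_0$.

The infima of the two sides agree. To see this, append coordinates $\epsilon x$ to $h$ and let $g$ ignore them. This adds $n\epsilon^2$ to $a^2$ and almost surely makes the training codes distinct. Resetting $g$ to the optimal $w$ at each code gives equality without changing $g_\tau$ or $b_0$. Every solution therefore satisfies
$$\hat{\mathcal E}_0\le\inf\hat{\mathcal E}_0+\min(\eta',2)/N.\tag{15}$$

**A multiscale expansion.** Let $\ell_j=2^{1-j}\operatorname{diam}M$, and choose $j_*$ with $\sigma/8<\ell_{j_*}\le\sigma/4$. Then $j_*\le C\log N$. Take maximal $\ell_j$-separated sets $\mathcal N_j\subset M$. For $p\in\mathcal N_j$, define on $\mathbb R^n$
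$$\psi_p(x)=(2-|x-p|/\ell_j)_+,\qquad\chi_p=\frac{\psi_p}{\max(1,\sum_{q\in\mathcal N_j}\psi_q)}.$$
At each level these functions sum to one on $M$, have bounded overlap, and are $C/\ell_j$-Lipschitz.

Let $u_p$ be the $\mu$-mean of $u$ on $B(p,2\ell_j)$, and put $Au=\sum_{p\in\mathcal N_{j_*}}u_p\chi_p$. Since $\mathcal N_0$ is a single point, telescoping gives, on $M$,
$$Au=Pu+\sum_\alpha w_\alpha\phi_\alpha,\qquad w_\alpha=u_p-u_q,\quad\phi_\alpha=\chi_p\chi_q.$$
Here $\alpha$ ranges over pairs $(p,q)\in\mathcal N_j\times\mathcal N_{j-1}$ with intersecting supports and $1\le j\le j_*$. We write $\ell_\alpha=\ell_j$. There are at most $C\sigma^{-k}$ such indices.

The Poincaré inequality on $B(p,10\ell_j)$ bounds $|w_\alpha|\ell_j^{k-1}$ by $C\int_{B(p,C\ell_j)}\|J_Mu\|_*\,d\mu$. Sum this by bounded overlap, and apply the same inequality on the finest balls. We obtain
$$\sum_\alpha|w_\alpha|\ell_\alpha^{k-1}\le C\log N\cdot\mathrm{TV}(u),\qquad P|u-Au|\le C\sigma\,\mathrm{TV}(u).\tag{16}$$

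**A good event.** Let $Z=(-Y,1)$. With probability at least $1-1/N$, the following hold:

1. For every $x\in M$, the ball $B(x,\sigma/2)$ contains at least $cN\sigma^k$ samples, and $B(x,\sigma)$ contains at most $CN\sigma^k$.
2. The sample means of $Z$ and $|Y|^2$ are within $C\sigma$ of their expectations. Also, $|(P_N-P)[Z\phi_\alpha]|\le C\sigma\ell_\alpha^{k-1}$ for every $\alpha$.

The first statement is Chernoff's bound on a $\sigma/4$-net, for large $K_0$. For the second, we use Bernstein's inequality in Hilbert space (Pinelis, 1994). It states that if $|W|\le2$, then with probability at least $1-2e^{-q}$,
$$|(P_N-P)W|\le C\big(\sqrt{q\,P|W|^2/N}+q/N\big).$$
Take $q=C\log N$ and a union bound. For $W=Z\phi_\alpha$, the deviation is at most $C(\sigma\ell_\alpha)^{k/2}\le C\sigma\ell_\alpha^{k-1}$, since $k\ge2$ and $\ell_\alpha>\sigma/8$.

On this event, define $\rho(x)=\min\{\mathcal R_0(x_i):|x_i-x|\le\sigma/2\}$. Bounding the minimum by the average, and then using (8), gives
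$$P\rho\le CP_N\mathcal R_0,\qquad\mathrm{TV}(F)\le C\lambda P_N\mathcal R_0.\tag{17}$$

**A uniform generalization bound.** Let $\iota(w)=(w,|w|^2/2)$, which is $\sqrt2$-Lipschitz on $\mathbb B$, and put $u=\iota\circ F$. Then
$$\begin{aligned}L(F)-\hat L(g_\tau\circ h)={}&\tfrac12(P-P_N)|Y|^2+P\langle Z,u-Au\rangle\\&+(P-P_N)\langle Z,Au\rangle+P_N\langle Z,Au-\iota(g_\tau\circ h)\rangle.\end{aligned}$$
By (16), the first three terms total at most $C\sigma(1+\log N\cdot\mathrm{TV}(u))$ on the good event. Each $Au(x_i)$ averages values of $u$ within distance $\sigma$ of $x_i$. By (9), the last term is thus at most $C\lambda\sigma P_N\mathcal R_0$. Using (17), we get, simultaneously for all networks with finite objective,
$$L(F)\le\hat L(g_\tau\circ h)+C_1\lambda\sigma\log N\cdot P_N\mathcal R_0+C\sigma.$$

Suppose $\eta\ge\max(\tau^2,C_1\lambda\sigma\log N)$. By (15), a solution then satisfies $L(F)\le\hat{\mathcal E}_0(g',h')+C\sigma$ on the good event, for every fixed network $(g',h')$. Off the event, $L(F)\le2$. Take expectations, and use (5) and $L(f)-L(f_0)=\frac12\|f-f_0\|^2$. This yields
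$$\mathbb E\|F-f_0\|^2\le C\sigma+C\inf_{g',h'}\Big(\|g'\circ h'-f_0\|^2+\eta P\mathcal R(\,\cdot\,;g',h')\Big).\tag{18}$$

### A.5 Proof of Theorem 4.1

**Upper bound.** Here $\lambda=1$, so (18) applies. Our competitor implements soft thresholding, in the manner of Donoho and Johnstone (1994).

Expand $Af_0$ as above and omit terms with $w_\alpha=0$. Put $\beta_\alpha=\sqrt{\ell_\alpha|w_\alpha|}$ and
$$h_\alpha=\beta_\alpha\phi_\alpha,\qquad g(z)=\Pi\Big(Pf_0+\sum_\alpha(z_\alpha-K\tau)_+\frac{w_\alpha}{\beta_\alpha}\Big).$$
Let $\Gamma(x)=\sum_{\alpha:\phi_\alpha(x)>0}\sqrt{|w_\alpha|/\ell_\alpha}$. This sum has at most $C\log N$ terms. Cauchy–Schwarz and (16) give $P\Gamma^2\le C\log^2N$.

Since $Af_0$ takes values in $\mathbb B$, we have $|g\circ h-Af_0|\le K\tau\Gamma$ on $M$. By (16),
$$\|g\circ h-f_0\|^2\le C\sigma+CK^2\tau^2\log^2N.$$

For fixed $\xi$, the difference $\phi_\alpha(x+\sigma\xi)-\phi_\alpha(x)$ has size at most $C\sigma|\xi|/\ell_\alpha$. It vanishes outside two balls of radius $2\ell_\alpha$. Therefore
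$$Pa^2\le C\sum_\alpha\beta_\alpha^2\ell_\alpha^{k-2}\le C\log N.$$

For the decoder, separate the coordinates with $\phi_\alpha(x)>0$ from the rest. For the rest, use $\mathbb E(\zeta_1-K)_+^2\le e^{-K^2/2}$ and $|w_\alpha|\le2$. Minkowski's inequality gives
$$b(x)\le\Gamma(x)+C\sigma^{-k-1/2}e^{-K^2/4}.$$
Take $K^2$ to be a large constant times $\log N$. Then $P\mathcal R\le C\log^2N$, and (18) bounds the risk by $C\sigma\log^4N$.

**Lower bound.** This is the usual bump argument. Let $r=N^{-1/k}$, and take $\lfloor cr^{1-k}\rfloor$ disjoint balls of radius $r$ centered on $M$. In each, place a smooth $[0,1]$-valued bump that equals one on the half-radius ball and has gradient at most $C/r$.

Let $f_0$ be their sum with independent uniform signs, times a fixed unit vector, and let $Y=f_0(X)$. For small $c$ we have $\mathrm{TV}(f_0)\le1$. Each ball contains no sample with probability at least $(1-C/N)^N\ge c'$. In that case its sign is independent of the data. The Bayes risk is therefore at least a constant times $r^{1-k}r^k=r$. ∎

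### A.6 Proof of Theorem 4.2

Here $\kappa=\sigma$ and $\lambda\sigma=\sqrt2$. Each target in $\mathcal P_{\rm Lip}$ extends to a compactly supported $C$-Lipschitz map $\mathbb R^n\to[-1,1]$. The upper bound follows from (18) and Theorem 3.3 with $\ell=\sigma^{1/3}\log N$.

For the lower bound, put $T=\log(1/\sigma)$, $p=10^{-3}$ and $c_0=p/320$. We work on the good event and take $\sigma_0$ sufficiently small.

**Weak regularization: $\eta'T\le c_0$.** Let $Y\in\{\pm1\}$ be independent of $X$, with $\Pr(Y=-1)=p$. Then $f_0=1-2p$. With probability tending to one, at most $2pN$ labels are negative.

Consider the network with $g=\operatorname{sgn}$, where $h=-K\sigma$ at the negatively labeled samples and $h=K\sigma$ elsewhere. Take $K^2=4T$. Then $a^2=16T$ at the negative samples and $a=0$ at the other samples. At every sample, $b_0^2\le4$ and $|g_\tau(h(x_i))-y_i|\le2\sigma^2$. Since $\eta'\ge\sigma^2$, (15) shows that every solution has
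$$\hat{\mathcal E}_0\le\eta'(16pT+5)\le20p\eta'T.$$
By Markov's inequality, at least half of the indices satisfy
$$\mathcal R_0(x_i)\le40pT,\qquad|g_\tau(h(x_i))-y_i|\le\sqrt{80pc_0}=p/2.$$
For these indices, (10) gives $|F-g_\tau(h(x_i))|\le eT\sigma^{2/5}\le p/2$ on $B(x_i,\sigma)$. Since $|y_i-f_0|\ge2p$, we have $|F-f_0|\ge p$ on these balls.

Each ball has mass at least $c\sigma^k$, and each point of $M$ lies in at most $CN\sigma^k$ of them. Their union has mass bounded below, so $\|F-f_0\|^2\ge c$.

**Strong regularization: $\eta'T>c_0$.** Let $f_0$ be a small multiple of a coordinate function that is nonconstant on $M$, and let $Y=f_0(X)$. Use Theorem 3.3 for the empirical measure with $\ell=\sigma^{1/3}$. By (5) and (15), every solution satisfies
$$P_N\mathcal R_0\le C\ell^2/\eta'+C\sigma T/\ell+1/N\le CT\sigma^{2/3}.\tag{19}$$

For $x,x'\in M$ with $|x-x'|\le\sigma/2$, and any $r\ge\sigma$, we claim that
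$$\min(|F(x)-F(x')|,r)\le Cr\rho(x).\tag{20}$$
This is immediate if $\rho(x)>1$. Otherwise, apply (10) to both points, using the sample that defines $\rho(x)$.

Choose a bi-Lipschitz chart $\Psi:(-2r_0,2r_0)^k\to M$ in which $f_0$ is the first coordinate plus a constant. Let $\sigma\le r\le r_0$ and $w\in(-r_0,r_0)^k$. Divide the segment from $w$ to $w+re_1$ into $q\le Cr/\sigma$ equal steps, whose images have diameter at most $\sigma/2$. Since $f_0$ increases by $r$ along the segment, (20) gives
$$r\le|F-f_0|(\Psi(w))+|F-f_0|(\Psi(w+re_1))+Cr\sum_{j=0}^{q-1}\rho\big(\Psi(w+jre_1/q)\big).$$
Integrate over $w$ and use (17):
$$r\le C\|F-f_0\|+Cr^2\sigma^{-1}P_N\mathcal R_0.$$
Take $r=c_1\sigma^{1/3}/T$ with $c_1$ small. By (19), the last term is at most $r/2$. Hence $\|F-f_0\|^2\ge c\sigma^{2/3}/T^2$.

In both cases this last bound holds with probability at least $1/2$. Since $\sigma\ge N^{-1/k}$, the theorem follows. ∎

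### A.7 Proof of Corollary 5.1

The law of $X$ has a smooth positive density on $\mathbb R^n$. For smooth $f$ with $\mathcal E(f)<\infty$, Gaussian integration by parts gives $\mathbb E\langle f(X),\xi\rangle=s\,\mathbb E\operatorname{tr}Jf[X]$. Hence
$$\mathcal E(f)=\tfrac12\mathbb E|f(X)-S|^2+\tfrac12ns^2+s^2\,\mathbb E\big(\|Jf[X]\|_*-\operatorname{tr}Jf[X]\big).$$
The last term is nonnegative. The posterior mean is smooth, takes values in $\mathbb B$, and minimizes the first term. Its Jacobian is $s^{-2}\operatorname{Cov}(S\mid X=\cdot\,)\succeq0$, so it makes the last term zero. It is therefore $f_\eta$, and Theorem 3.1(a) gives the first claim.

Now let $\tau=\sigma$. The projection inequality gives
$$\hat L(g\circ h)\ge\hat L(\Pi)+\tfrac12P_N|g\circ h-\Pi|^2,$$
and $\hat L(\Pi)\to V_0$. By Theorem 3.1(b), both $P_N|g\circ h-\Pi|^2$ and $P_N\mathcal R$ tend to zero in probability. Since $\lambda\sigma=\sqrt2$, so does the average of the $\Delta_i$ in (14).

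Whenever $x'$ and $x_i$ share a cell,
$$|F(x')-\Pi x'|\le\Delta_i+|g(h(x_i))-\Pi x_i|+\sigma.$$
Thus (13) gives $\int_U|F-\Pi|\,d\mu\to0$ in probability. Both maps are bounded and $\mu(U^c)\le\delta$, where $\delta$ is arbitrary. Hence $\|F-\Pi\|\to0$ in probability. ∎
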